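# Minimizing Whole-Packet Delay in an Energy Harvesting System: A Polynomial Algorithm and Its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a transmitter that receives energy and data packets at known times. Existing delay-minimal policies count each bit as delivered when it is sent. We count a packet as delivered only when its last bit is sent, which makes the problem non-convex. We show that it is still solvable in polynomial time when the channel is non-fading, the battery is unlimited, and packets are served in order of arrival. The solution is exact for piecewise linear convex power functions. For the Gaussian channel, it is within $\epsilon$ of the optimum, in time polynomial in the input length and $\log(1/\epsilon)$. The algorithm rests on an exchange property that orders the discrete choices by their multipliers. We also show that the result does not extend to fading: on an on-off Gaussian channel, the problem is NP-hard even with equal packets and one energy arrival.

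## I. INTRODUCTION

We consider offline scheduling for a transmitter whose energy and data both arrive over time. Reference [1] minimized the time at which the last packet departs. Tong, Ulukus and Chen [2] turned to average delay, and constructed their policy by a bisection on an initial Lagrange multiplier. Reference [3] added finite batteries and data buffers. Reference [4] showed that a slotted version with fading is convex in the rates. In [2]–[4], delay is measured per bit, so sending half of a packet removes half of its waiting cost.

A receiver that needs the whole packet sees a different delay, known in scheduling as integral flow time. This objective has been studied for a single energy budget. References [5], [6] solved the case of equal-size jobs. Reference [7] proved NP-hardness for arbitrary sizes when the scheduler may preempt and reorder jobs. Reference [8] gave a linear program for finitely many speeds and a prescribed completion order. Harvesting destroys the convexity behind such programs, because each packet must either finish before a harvest or wait for it. With $N$ packets and $M$ harvests, there are exponentially many combinations of these choices. We know of no earlier polynomial algorithm for this setting, even for equal packets that are all present at time zero.

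In this paper, we compute a list of at most $N(M-1)+1$ combinations that contains an optimal one, for piecewise linear power functions and service in order of arrival. The Gaussian channel follows by approximation. The idea of organizing policies by a multiplier at the start of transmission comes from [2]. Our exchange argument is in the spirit of the uncrossing arguments for Monge costs [9]. However, two policies can trade places without ever sharing a state, since the state consists of time, energy and data. The main step is to uncross such policies.

We then prove NP-hardness under on-off fading by a reduction from Subset Sum, which is also the source problem in [7]. Thus the extension to fading that [4] gives for per-bit delay has no polynomial counterpart for whole packets, unless P = NP.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

Positive amounts of energy $E_0,\dots,E_{M-1}$ enter an unlimited battery at times $0=t_0<\dots<t_{M-1}$. We write $H_j=E_0+\dots+E_j$ and $t_M=\infty$. Packets of positive sizes $B_1,\dots,B_N$ arrive at times $0\le a_1\le\dots\le a_N$ and are served in this order. All inputs are rational, and running time is measured in bit operations.

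Transmitting at rate $s$ takes power $P(s)$. We consider two models:

- *Piecewise linear:* rates lie in $[0,S]$, and $P$ is convex and piecewise linear, with $P(0)=0$ and $P(s)>0$ for $s>0$. Its breakpoints and its values there are part of the input. This describes time sharing among finitely many transmission modes.
- *Gaussian:* $P(s)=e^s-1$ for $s\geq0$, i.e., power $p$ gives rate $\log(1+p)$.

With $C_k$ the completion time of packet $k$ and $C_0=0$, the problem is

$$
\begin{aligned}
\min_{s(t)\ge0,\;C}\quad & D=\sum_{k=1}^N (C_k-a_k)\\
\text{s.t.}\quad & \int_0^{t_{j+1}}P(s(t))\,dt\le H_j, && j=0,\dots,M-1\\
& \int_{\max\{a_k,C_{k-1}\}}^{C_k}s(t)\,dt\ge B_k, && k=1,\dots,N
\end{aligned}\tag{1}
$$

**Theorem 1** *(a) In the piecewise linear model, one can find an optimal policy for (1), or detect infeasibility, in deterministic polynomial time.*

*(b) In the Gaussian model, (1) is feasible if and only if $H_{M-1}>\sum_kB_k$. In that case, for $\epsilon\in(0,1)$, one can find a feasible policy with $D$ within $\epsilon$ of the optimum, in deterministic time polynomial in the input length and $\log(1/\epsilon)$.*

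We note that the service order is no restriction when $B_1\le\dots\le B_N$. This covers equal packets and, after sorting, packets that arrive together. To see this, suppose that some preemptive order completes $k$ packets by time $t$. For each $i\le k$, at least $k-i+1$ of them have index at least $i$, so $\int_{a_i}^t s\ge B_i+\dots+B_k$. Now serve the packets in order of arrival with the same $s$, and take the last $i\le k$ whose service begins on arrival. The inequality for this $i$ gives $C_k\le t$.

## III. FINDING A GLOBALLY OPTIMAL POLICY

We first split the problem into convex pieces and define multipliers. We then prove the exchange property and use it to select a short list of pieces. These steps concern the piecewise linear model. The Gaussian model is treated last.

### A. Convex Pieces and Their Multipliers

As in [1], we draw a policy in the plane of time and consumed energy. Points are written $z=(z^t,z^e)$ and compared coordinatewise. Energy causality confines the policy to

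$$\Omega=\bigcup_{j=0}^{M-1}Q_j,\qquad Q_j=\{z: z^t\ge t_j,\ z^e\le H_j\}.$$

This set is closed under moving right or down. A segment with displacement $(\tau,u)$ can carry a *load* of $b$ data units if $(b,\tau,u)$ lies in the convex polyhedral cone

$$K=\{(b,\tau,u): 0\le b\le S\tau,\ u\ge\tau P(b/\tau)\},$$

where $\tau P(b/\tau)=0$ at $\tau=0$. The function $\tau P(b/\tau)$ is non-increasing in $\tau$ and non-decreasing in $b$. With $c=\min\{1/S,P'(0^+)\}>0$,

$$(b,\tau,u)\in K\ \Longrightarrow\ \tau\ge cb,\quad u\ge cb.\tag{2}$$

A *route* for packet $k$ is a non-decreasing polygonal curve in $\Omega$ whose segments carry a total load equal to the packet size. Load is spread uniformly along each segment, and loaded segments must lie at times at least $a_k$. If $z\le z'$ are in $\Omega$, an unloaded horizontal move followed by an unloaded vertical move joins them within $\Omega$. We call this *padding*.

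A *schedule* of length $n$ is a sequence $(z_1,\dots,z_n)$ such that each packet $k\le n$ has a route from $z_{k-1}$ to $z_k$, where $z_0=(0,0)$. A schedule of length $N$ gives a feasible policy with $C_k=z_k^t$, by using rate $b/\tau$ on each segment. Conversely, averaging a feasible policy between consecutive instants among the $t_j,a_k,C_k$ gives a schedule, by Jensen's inequality.

A *labeling* is a vector $\ell\in\{0,\dots,M-1\}^n$. A schedule *obeys* it if $z_k\in Q_{\ell_k}$ for all $k$. Each labeling defines a convex piece of the problem.

**Lemma 1** *For a fixed labeling and positive packet sizes, the schedules obeying the labeling are described, with auxiliary variables, by $O(nM)$ linear constraints and memberships in $K$. The description is jointly polyhedral in the schedule and the sizes.*

**Proof:** Put $\ell_0=0$. For packet $k$, let $i=\ell_{k-1}$ and $j=\max\{i,\ell_k\}$. Besides $z_k\in Q_{\ell_k}$, we require points and loads with

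$$z_{k-1}\le y_i\le\dots\le y_{j+1}=z_k,\qquad y_i^t\ge a_k,\qquad y_l\in Q_{l-1}\cap Q_l\quad(i<l\le j),$$

$$(b_l,\,y_{l+1}-y_l)\in K\quad(i\le l\le j),\qquad \textstyle\sum_l b_l=B_k.$$

These conditions imply $z_k\in Q_j$ and $y_i\in Q_i$. The segment from $y_l$ to $y_{l+1}$ therefore lies in $Q_l$, and we have a route.

Conversely, take a route and replace the part before its first loaded segment by padding. Let $y_i\in Q_i$ be the end of the horizontal move. For $i<l\le j$, let $y_l$ be the first point from $y_i$ onward with time at least $t_l$. It either equals $y_i$ or is a limit of points of $\Omega$ with time below $t_l$. In both cases $y_l^e\le H_{l-1}$. Since $K$ is closed under addition, the chords between these points carry the loads of the parts they replace. ■

To make the minimizer on each piece unique, we fix a rational $\eta>0$, chosen in Section III-D, and use the cost

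$$J(z)=\sum_k\big(z_k^t+\eta|z_k|^2\big),$$

where $|\cdot|$ is the Euclidean norm. It is strictly convex, and strictly increasing in every coordinate for $z\ge0$.

A schedule *meets the target* $(n,Z)$ if it has length $n$ and $z_n\le Z$. We use the final target $(N,(\infty,\infty))$ and the *corner targets*

$$(m,Z_j),\qquad Z_j=(t_j,H_{j-1}),\qquad 1\le m\le N,\quad 1\le j\le M-1.$$

By Lemma 1, $J$ has a finite non-empty set of minimizers among the schedules meeting a feasible target. The lexicographically smallest one is called the *solution* of the target.

**Lemma 2** *Let $A$ be a solution. (a) If packet $k$ has a route from $A_{k-1}$ to a point $y\le A_k$, then $y=A_k$. (b) If $t_j<A_k^t\le t_{j+1}$, then $A_k\in Q_j$.*

**Proof:** If $y\ne A_k$ in (a), replacing $A_k$ by $y$ and padding lowers $J$. Hence the last loaded segment of packet $k$ ends at $A_k$. It has positive duration by (2). So $A_k$ is a limit of points of $\Omega$ with time below $t_{j+1}$, which proves (b). ■

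We call the labeling given by (b) the *natural labeling* of $A$.

For $0\le\delta\le B_k/2$, reduce the size of packet $k$ to $B_k-\delta$. Let $F_k(A,\delta)$ be the set of schedules for these sizes that meet the target of $A$, obey its natural labeling, and agree with $A$ before index $k$. This set contains $A$. Define

$$g_k(\delta)=\max_{z\in F_k(A,\delta)}\langle\nabla J(A),A-z\rangle,\qquad \mu_k(A)=g_k'(0^+).\tag{3}$$

The maximum is finite because $\nabla J(A)\ge0$ and $z\ge0$. By Lemma 1, $g_k$ is concave and piecewise linear. Optimality of $A$ gives $g_k(0)=0$. Thus the *multiplier* $\mu_k(A)$ is the marginal saving from shortening packet $k$. By convexity of $J$,

$$J(z)\ge J(A)-\mu_k(A)\delta\qquad\text{for all }z\in F_k(A,\delta).\tag{4}$$

Interpolating between $A$ and a maximizer on the first linear piece of $g_k$ gives, for small $\delta$, schedules $A^\delta\in F_k(A,\delta)$ with

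$$A^\delta=A+O(\delta),\qquad J(A^\delta)=J(A)-\mu_k(A)\delta+O(\delta^2).\tag{5}$$

### B. Exchanging Two Schedules

Suppose that one schedule starts behind another in both time and energy, and ends ahead in both. Lemma 4 shows that their destinations can be exchanged. It uses the following statement about sequences, where $\Delta p_i=p_i-p_{i-1}$.

**Lemma 3** *Let $p_i,q_i\ge0$ for $i=0,\dots,L$, with $q_0=p_L=0$ and $\Delta p_i\,\Delta q_i\ge0$. There exist $\tilde p_i,\tilde q_i$ and $\theta_i\in[-1,1]$ such that*

$$|\tilde p_i|\le p_i,\quad|\tilde q_i|\le q_i,\quad(\Delta\tilde p_i,\Delta\tilde q_i)=\theta_i(\Delta p_i,\Delta q_i),\quad\tilde p_0=-p_0,\quad\tilde q_L=q_L.$$

**Proof:** We seek $\tilde p_i=\xi_ip_i$ and $\tilde q_i=\chi_iq_i$, with $\xi_0=-1$ and $\chi_L=1$. If both increments at step $i$ are non-negative, we set $\theta_i=\chi_i$ and impose

$$\chi_{i-1}=\chi_i,\qquad \xi_i=\frac{p_{i-1}\xi_{i-1}+\Delta p_i\,\chi_i}{p_i}.$$

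Otherwise both are non-positive, and we set $\theta_i=\xi_{i-1}$ and impose

$$\xi_i=\xi_{i-1},\qquad \chi_{i-1}=\frac{q_i\chi_i+|\Delta q_i|\,\xi_{i-1}}{q_{i-1}}.$$

A quotient with zero denominator is read as $0$; the coordinate concerned then vanishes at both ends of the step. These equations imply the required increment identities.

Each right-hand side is zero or a convex combination of $\xi$'s and $\chi$'s. The right-hand sides therefore define a continuous map of $[-1,1]^{2L}$ into itself, in the unknowns $\xi_1,\dots,\xi_L,\chi_0,\dots,\chi_{L-1}$. Brouwer's theorem gives a fixed point. ■

**Lemma 4** *Let $y_0\le x_0$ and $U\le V$ be points of $\Omega$. Fix sizes for packets $k,\dots,m$. Suppose that they can be sent from $x_0$ with completion points $X_l$, where $X_m\le U$, and from $y_0$ with completion points $Y_l$, where $Y_m\le V$.*

*Then they can be sent from $y_0$ with completion points $X'_l$, where $X'_m\le U$, and from $x_0$ with completion points $Y'_l$, where $Y'_m\le V$, so that for every $l$:*

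*(i) $X'_l+Y'_l=X_l+Y_l$;*

*(ii) either $\{X'_l,Y'_l\}=\{X_l,Y_l\}$, or $X_l,Y_l$ are incomparable and $X'_l,Y'_l$ lie in the axis-parallel rectangle that they span.*

**Proof:** Pad the two curves to $U$ and $V$. Replace each loaded segment by one with displacement $(\tau,\tau P(b/\tau))$, followed by a vertical move. Replace each unloaded segment by padding. The curves stay in $\Omega$ and keep their completion points.

Cut the loaded segments of the two curves at common values of cumulative load. We can then traverse the curves together, as $x(\omega)$ and $y(\omega)$, in linear steps of two kinds. In the first kind, both carry the same load of the same packet. In the second, one stands still while the other makes an unloaded horizontal or vertical move. We finish the moves of each packet on both curves before starting the next, so $X_l$ and $Y_l$ occur at the same parameter value.

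Put $p=x^t-y^t$ and $q=y^e-x^e$. Every step has $\Delta p\,\Delta q\ge0$. For the first kind, this holds because $\tau P(b/\tau)$ is non-increasing in $\tau$. For the second, one increment is zero.

Let $\alpha$ be the last parameter with $x\ge y$, and let $\beta$ be the first parameter from $\alpha$ onward with $x\le y$. Subdivide the steps at $\alpha$ and $\beta$. Define $(x',y')=(y,x)$ up to $\alpha$, and $(x',y')=(x,y)$ from $\beta$ onward. If $\alpha=\beta$, the curves meet there and we are done.

Otherwise $x$ and $y$ are incomparable on $(\alpha,\beta)$. By continuity, $p$ and $q$ are both positive throughout this interval or both negative throughout. In the first case $q(\alpha)=p(\beta)=0$, and we apply Lemma 3 to $(p,q)$. In the second case $p(\alpha)=q(\beta)=0$, and we apply it to $(-q,-p)$. After linear interpolation, either case gives $(\tilde p,\tilde q)$ equal to $-(p,q)$ at $\alpha$ and to $(p,q)$ at $\beta$, with $|\tilde p|\le|p|$ and $|\tilde q|\le|q|$ in between. On $[\alpha,\beta]$, set

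$$x'=\tfrac12\big(x+y+(\tilde p,-\tilde q)\big),\qquad y'=x+y-x'.$$

The new curves are continuous, and on these steps

$$\Delta x'=\tfrac{1+\theta}{2}\Delta x+\tfrac{1-\theta}{2}\Delta y,\qquad \Delta y'=\tfrac{1-\theta}{2}\Delta x+\tfrac{1+\theta}{2}\Delta y.$$

By convexity of $K$, the new steps carry the old loads. The points $x',y'$ lie in the rectangle spanned by $x,y$. Its upper left corner is $x$ or $y$, so it lies in $\Omega$. The new times are at least $\min\{x^t,y^t\}$, so arrival constraints are respected. Evaluating the curves at the completions proves the lemma. ■

### C. A Threshold Property of the Multipliers

We now show that the multipliers decide on which side of a harvest a packet completes. Write $\mu_{1:m}=(\mu_1,\dots,\mu_m)$, and let $\prec$ and $\succeq$ denote lexicographic order. If the corner target $(m,Z_j)$ is feasible and has solution $W$, its *threshold* is $\nu_{m,j}=\mu_{1:m}(W)$.

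**Lemma 5** *Let $(m,Z_j)$ be feasible, and let $A$ be a solution of length at least $m$. If $A_m^t<t_j$, then $\mu_{1:m}(A)\succeq\nu_{m,j}$. If $A_m^e>H_{j-1}$, then $\mu_{1:m}(A)\prec\nu_{m,j}$.*

**Proof:** Put $(X,Y)=(A,W)$ in the first case and $(X,Y)=(W,A)$ in the second. We prove the following claim.

*If $k\le m$ and $X_l=Y_l$ for all $l<k$, then $\mu_k(X)\ge\mu_k(Y)$, with strict inequality if $X_k\ne Y_k$.*

By induction on $k$, the claim gives $\mu_{1:m}(X)\succeq\mu_{1:m}(Y)$, with equality only if $X_m=Y_m$. Equality is impossible in the second case, since $W_m^e\le H_{j-1}<A_m^e$. Hence the claim implies the lemma.

*Step 1: the exchange.* Take $Y^\delta$ from (5), with packet $k$ shortened by a small $\delta>0$. Let $y_0=X_{k-1}$, and let $x_0\ge y_0$ be a point on the route of $X$ where $\delta$ units of packet $k$ have been sent. From these points, $X$ and $Y^\delta$ have the same remaining sizes for packets $k,\dots,m$.

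In the first case, take $U=A_m$ and $V=Z_j$. Here $U\le V$, because $A_m^t<t_j$ forces $A_m^e\le H_{j-1}$. In the second case, take $U=Z_j$ and $V=Y_m^\delta$. Again $U\le V$, because $V^e>H_{j-1}$ for small $\delta$, which forces $V^t\ge t_j$.

Apply Lemma 4. Restore the common points before index $k$, the route from $y_0$ to $x_0$ for $Y'$, and, by padding, any points after index $m$. We obtain a schedule $X'$ that meets the target of $X$ with packet $k$ shortened by $\delta$. We also obtain a schedule $Y'$ that meets the target of $Y$ with full sizes. By (i) and the parallelogram identity,

$$J(X')+J(Y')=J(X)+J(Y^\delta)-\Gamma,\qquad \Gamma=\frac\eta2\sum_{l=k}^m\big(|X_l-Y_l^\delta|^2-|X'_l-Y'_l|^2\big).\tag{6}$$

By (ii), every coordinate contributes a non-negative amount to $\Gamma$. Since $J(Y')\ge J(Y)$, (5) gives

$$J(X')\le J(X)-\mu_k(Y)\delta-\Gamma+O(\delta^2).\tag{7}$$

*Step 2: $X'\in F_k(X,\delta)$ for small $\delta$.* The pairs $(X',Y')$ are bounded as $\delta\to0$. By Lemma 1, any limit point $(\bar X,\bar Y)$ consists of full-size schedules meeting the two targets. By (6), both minimize $J$. Hence $\bar X-X$ and $\bar Y-Y$ are lexicographically non-negative. They are opposite up to index $m$ and vanish afterward, so both are zero. Therefore $X'\to X$.

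The schedules $X$ and $Y^\delta$ obey the natural labelings of $X$ and $Y$. For small $\delta$, their completion points stay a fixed distance from the left edges of the corresponding sets $Q_i$. They therefore lie in $\Omega+(\sigma,0)$ for some fixed $\sigma>0$. This set is closed under moving right or down, so by (ii) it contains every $X'_l$.

If $i$ is the natural label of $X_l$, the time of $X'_l$ lies in $(t_i,t_{i+1}+\sigma)$ for small $\delta$. Together with $X'_l\in\Omega+(\sigma,0)$, this gives $X'_l\in Q_i$. Thus $X'\in F_k(X,\delta)$. Comparing (4) with (7), we get $\mu_k(X)\ge\mu_k(Y)$.

*Step 3: strictness.* Suppose that $X_k\ne Y_k$. By Lemma 2(a), these points are incomparable. So, for some fixed $d>0$ and all small $\delta$, the points $X_k$ and $Y_k^\delta$ differ by at least $d$ in both coordinates. Let $\rho=\|X'_k-X_k\|_\infty$, which tends to zero.

If $\rho\ge c\delta/2$, consider a coordinate attaining $\rho$. Its gap $d'\ge d$ shrinks to $d'-2\rho$. Hence $\Gamma\ge2\eta\rho(d'-\rho)\ge\eta cd\delta/2$ for small $\delta$.

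If $\rho<c\delta/2$, let $y$ be a point on the route of $X$ where $B_k-\delta$ units of packet $k$ have been sent. By (2),

$$y\le X_k-c\delta(1,1)\le X'_k-\tfrac{c\delta}{2}(1,1).$$

Using this route up to $y$ and padding, we can lower the energy coordinate of $X'_k$ by $c\delta/2$ and remain in $F_k(X,\delta)$. That coordinate was at least $cB_k/2$ by (2), so $J$ falls by at least $\eta c^2B_k\delta/4$.

In either case, $F_k(X,\delta)$ contains a schedule of cost at most $J(X)-(\mu_k(Y)+c')\delta+O(\delta^2)$, where $c'>0$ is independent of $\delta$. By (4), $\mu_k(X)\ge\mu_k(Y)+c'$. ■

The thresholds do not depend on $A$. Sorting them therefore gives a short list of labelings before $A$ is known.

**Lemma 6** *Given the thresholds of all feasible corner targets of length at most $m$, one can compute a list $\mathcal L_m$ of at most $m(M-1)+1$ labelings. The first $m$ points of every solution of length at least $m$ obey one of them.*

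**Proof:** For $l\le m$, say that a solution $A$ *passes* test $(l,j)$ if $(l,Z_j)$ is feasible and $\mu_{1:l}(A)\succeq\nu_{l,j}$. By Lemma 5, passing implies $A_l^e\le H_{j-1}$, and failing implies $A_l^t\ge t_j$. The latter also holds when the corner target is infeasible, since $A_l^t<t_j$ would imply $A_l\le Z_j$.

Set $\ell_l=j-1$ for the smallest $j$ such that $(l,j)$ is passed, and $\ell_l=M-1$ if there is none. Then $A_l\in Q_{\ell_l}$.

Extend each threshold to length $m$ with entries $-\infty$, and sort the resulting vectors in increasing lexicographic order. A test is passed exactly when its extended threshold is at most $\mu_{1:m}(A)$. The passed tests thus form an initial segment of the sorted list. There are at most $m(M-1)+1$ such segments, and each determines a labeling by the rule above. ■

### D. The Algorithm and Its Running Time

Lemma 6 allows the thresholds to be computed recursively.

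---

**Algorithm 1** Minimize whole-packet delay

1. Let $\mathcal L_0$ contain only the empty labeling.
2. For $m=1,\dots,N$:
   - For each $j=1,\dots,M-1$, minimize $J$ for the target $(m,Z_j)$ under each labeling in $\mathcal L_{m-1}\times\{0,\dots,M-1\}$. If any of these programs is feasible, take the best schedule, breaking ties lexicographically, and compute $\nu_{m,j}$ from (3).
   - Form $\mathcal L_m$ by Lemma 6.
3. For each labeling in $\mathcal L_N$, minimize $\sum_kz_k^t$ by linear programming. Return the best policy, or report infeasibility.

---

We use standard results on the ellipsoid method [10, Chs. 4–6]. Suppose that a rational polyhedron has polynomial dimension, inequalities of polynomial bit length, and a polynomial-time separation routine. Then its vertices have polynomial bit length, and linear programs over it are exactly solvable in polynomial time. If it is bounded, a feasible point minimizing a rational convex quadratic to within $\zeta$ can be found in time polynomial also in $\log(1/\zeta)$. The number of inequalities may be exponential.

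**Proof of Theorem 1(a):** By induction and Lemma 6, Step 2 finds the solution of every feasible corner target. If (1) is feasible, $\mathcal L_N$ therefore contains a labeling obeyed by the solution $A$ of the final target.

There is an explicit polynomial bound $R$, independent of $\eta$, such that every feasible labeling has a minimizer of $\sum_k z_k^t$ with $\sum_k|z_k|^2\le2^R$, and a minimum value with denominator at most $2^R$. Choose $\eta=2^{-3R-1}$. If $v^*$ is the least of these values, then

$$\sum_kA_k^t\le J(A)\le v^*+2^{-2R-1}.$$

Distinct values differ by at least $2^{-2R}$. Hence any labeling obeyed by $A$ has value $v^*$, and Step 3 returns an optimum.

Step 2 solves $O(N^2M^3)$ quadratic programs. In each, the minimizer $z^*$ also minimizes $J$ on the affine hull of a face of the polyhedron of Lemma 1. It is thus determined by a linear system of polynomial bit length, and has polynomial bit length itself. The auxiliary variables are non-negative and bounded by the coordinates of $z$ and the packet sizes, so we may restrict all variables to a box of polynomial bit length. Every feasible $z$ satisfies $\eta|z-z^*|^2\le J(z)-J(z^*)$. An approximate minimizer followed by continued-fraction rounding therefore recovers $z^*$ exactly in polynomial time.

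Finally, regard $\delta$ as a variable in (3). The breakpoints of $g_k$ are $\delta$-coordinates of vertices of the resulting polyhedron. So $g_k$ is linear on $[0,\delta_0]$ for an explicit $\delta_0>0$ of polynomial bit length, and one linear program gives $\mu_k=g_k(\delta_0)/\delta_0$. Thresholds are used only for sorting, so bit lengths do not accumulate from one stage to the next. ■

### E. The Gaussian Channel

The preceding proof needs only a separation routine for $K$ and a bound on the bit length of its inequalities. We may therefore approximate $e^s-1$ with exponentially many linear pieces.

**Proof of Theorem 1(b):** Write $H=H_{M-1}$ and $B=\sum_kB_k$. Since $e^s-1>s$ for $s>0$, feasibility requires $H>B$. If $H>B$, wait for all arrivals and then use rate $s_0=\min\{1,H/B-1\}$. This takes energy at most $B(1+s_0)\le H$. It follows that we need only consider policies with

$$\sum_kC_k\le T:=N\big(\max\{t_{M-1},a_N\}+B/s_0\big).$$

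Let $\gamma=\min\{1,\epsilon/T\}$. Choose positive integers $S$, $1/h$ and $n\ge2$ with

$$4Th+(2T+H)e^{-S}\le\frac{\gamma\min_kB_k^2}{12T},\qquad \frac{3^SS^n}{n!}\le h.\tag{8}$$

The numbers $S$, $\log(1/h)$ and $n$ can all be taken polynomial in the input length and $\log(1/\epsilon)$. On $[0,S]$, the convex polynomial $\sum_{i=1}^{n-1}s^i/i!+3^Ss^n/n!$ lies between $e^s-1$ and $e^s-1+h$. Let $\tilde P$ be its linear interpolant at the multiples of $h$. Then $\tilde P(0)=0$ and

$$e^s-1\le\tilde P(s)\le e^{s+h}-1+h\le e^{s+2h}-1.$$

Each piece of $\tilde P$ is computable in polynomial time, and the piece containing $b/\tau$ gives a separation routine for $K$. We run Algorithm 1 with $\tilde P$. Its output is feasible for the Gaussian channel. It remains to bound the optimum for $\tilde P$.

Take a Gaussian policy with power $p(t)$, rate $s(t)$ and $\sum_kC_k\le T$. Stretch it, using power $p(t)/(1+\gamma)$ at time $(1+\gamma)t$. This respects energy and data causality and adds at most $\epsilon$ to $D$.

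Let $\psi(v)=v-1+e^{-v}$. For $v\geq0$ it is convex and increasing, and $\psi(v)\ge v^2/3$ on $[0,1]$. For $1\le x\le2$,

$$\frac{d}{dx}\big[x\log(1+p/x)\big]=\psi\big(\log(1+p/x)\big)\ge\psi(s/2).$$

Apply Jensen's inequality to the service interval of packet $k$, extended with zero rate to length $T$. Stretching increases the data that this interval carries by at least

$$\gamma T\,\psi\Big(\frac{B_k}{2T}\Big)\ge\frac{\gamma B_k^2}{12T}.$$

Under $\tilde P$, power $p$ supports the rate

$$\big(\min\{S,\log(1+p)\}-2h\big)^+\ge\log(1+p)-2h-(1+p)e^{-S}.$$

The stretched policy lasts at most $2T$ and uses energy at most $H$. Passing to $\tilde P$ therefore loses at most $4Th+(2T+H)e^{-S}$ data units. By (8), every packet still completes within its stretched interval. So the problem with $\tilde P$ is feasible, and its optimum exceeds the Gaussian optimum by at most $\epsilon$. ■

## IV. NON-CONVEXITY AND THE EFFECT OF FADING

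In this section, we use the Gaussian model. Sending one data unit in time $\tau$ takes energy at least $\phi(\tau)=\tau(e^{1/\tau}-1)$, with equality at constant rate. We have $\phi'<0$, $\phi''>0$, $\phi(1)=e-1$ and $\phi'(1)=-1$.

First, we show by example that (1) is not a convex problem in disguise. Two unit packets arrive at time $0$. Energies $3.44$ and $2203$ arrive at times $0$ and $2.5$. Let $x$ be the amount of data sent by time $2.5$.

- With $x=2$, we can achieve $D=1+2=3$, since $2\phi(1)<3.44$.
- With $x=1$, we can achieve $D=0.5+2.6=3.1$, since $\phi(0.5)<3.44$ and $\phi(0.1)<2203$.
- With $x=1.9$, the second packet uses more than $0.9$ of the first harvest. The first packet gets less than $2.54<\phi(0.6)$, so $D>0.6+2.5=3.1$.

The set of policies with $D\le3.1$ is therefore disconnected.

Next, we show that Theorem 1(b) cannot be extended to fading. Consider a channel that is Gaussian except during given outage intervals, when it carries no data.

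**Theorem 2** *With known outage intervals, minimizing $D$ is NP-hard, even for unit packets and a single energy arrival at time zero. Unless P = NP, no algorithm approximates the optimum to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

**Proof:** For $u>2-e$, define $\tau(u)$ by $\phi(\tau(u))=e-1+u$, and put $G(u)=\tau(u)-1+u$. Then $G(0)=G'(0)=0$ and $G''>0$. Hence there is a rational constant $c_0\in(0,1]$ with $G(u)\ge c_0\min\{u^2,1/4\}$. Also, $G(u+v)\ge G(u)+G(v)$ for $u,v\ge0$.

Take a Subset Sum instance with positive integers $n_1,\dots,n_N$ of sum $\Lambda$, and a positive integer target $n_0\le\Lambda$. Put

$$\rho=\frac1{2(N+1)\Lambda},\qquad\zeta=\frac{c_0\rho^2}{4(N+1)}.$$

In polynomial time, compute rational numbers $w_i\in(1/2,1)$, $o_i$ and $E_0$ such that

$$x_i:=\phi(w_i)-(e-1)\in\Big[\frac{n_i}{\Lambda}-\zeta,\frac{n_i}{\Lambda}\Big],\qquad o_i\in[G(x_i),G(x_i)+\zeta],$$

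$$x_0:=E_0-N(e-1)\in\Big[\frac{n_0}{\Lambda},\frac{n_0}{\Lambda}+\zeta\Big].$$

Packet $i$ arrives at $a_i=3(i-1)$. An outage of length $o_i$ begins at $a_i+w_i$. Note that $x_i>0$, $w_i=1-x_i+G(x_i)$ and $o_i<2$. Define $D_0=N+\sum_{i=1}^NG(x_i)-x_0$.

Suppose that $\sum_{i\in I}n_i=n_0$. Send each packet in $I$ in time $w_i$, before its outage. Send every other packet at rate $1$, with delay $1+o_i$. Service intervals are disjoint, and the energy suffices because $\sum_{i\in I}x_i\le x_0$. The delay satisfies

$$D\le D_0+(2N+1)\zeta\le D_0+c_0\rho^2/2.$$

Now suppose that no such subset exists, and take any feasible policy. Let it spend $e-1+u_i$ on packet $i$, which then needs at least $\tau(u_i)$ time outside outages. Put $I=\{i\geq1:u_i\ge x_i\}$. Define $v_i=u_i-x_i$ for $i\in I$, and $v_i=u_i$ for the other packets. Let $v_0=x_0-\sum_iu_i\ge0$.

A packet in $I$ has delay at least $\tau(u_i)=1-u_i+G(x_i+v_i)$. A packet outside $I$ has $\tau(u_i)>w_i$, so it also waits through its outage. In both cases the delay is at least $1-u_i+G(x_i)+G(v_i)$. Summing,

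$$D\ge D_0+v_0+\sum_{i=1}^NG(v_i).$$

On the other hand,

$$\Big|\sum_{i=0}^Nv_i\Big|=\Big|x_0-\sum_{i\in I}x_i\Big|\ge\frac1\Lambda-(N+1)\zeta\ge\frac1{2\Lambda}.$$

So some $|v_i|\ge\rho$, and $D\ge D_0+c_0\rho^2$. The two cases are separated by $c_0\rho^2/2$, a number of polynomial bit length, and $D_0$ can be computed to this precision in polynomial time. Both assertions follow. ■

## V. CONCLUSIONS

We studied whole-packet delay for an energy harvesting transmitter. For a non-fading channel with an unlimited battery and service in order of arrival, an exchange property reduces this non-convex problem to polynomially many convex programs. This gives an exact polynomial algorithm for piecewise linear power functions, and an algorithm polynomial in the input length and $\log(1/\epsilon)$ for the Gaussian channel. The exchange relies on the power function being the same at all times, and on-off fading already makes the problem NP-hard. That hardness result uses exponentially fine precision, so it leaves room for approximation schemes under fading. We have not treated finite batteries or optimized the degree of the running time.
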